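# Accurate Byzantine Agreement Beyond One Third: One Disagreement Suffices Below Two Fifths

Claude

*Autonomous unpublished manuscript*

## Abstract

In Accurate Byzantine Agreement (ABA), $n$ processes repeatedly decide on a bit and then learn which bit was correct. Weighted majority lets them agree in every iteration while tracking the most accurate non-faulty process, provided that the number of faults $f$ is below $n/3$. We determine how much agreement survives beyond this bound in a complete synchronous network without signatures.

For $f<2n/5$, we give a deterministic algorithm in which the non-faulty processes disagree *at most once in an infinite execution*. If some non-faulty process is wrong $b$ times in the first $T$ iterations, the algorithm is wrong at most $2(1+\epsilon)b+O(\log(nT)/\epsilon)$ times, for any chosen $0<\epsilon\le1/2$. It uses polynomially many rounds per iteration, but its messages and local computation are not efficient.

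The one disagreement is unavoidable for $f\ge n/3$, and the threshold $2n/5$ is sharp. Fix $n\ge5$ and $f\ge2n/5$, let $T$ be large, and let $\log_2T\le b\le T/25$. Among algorithms that make at most $T/4$ expected mistakes, the optimal expected number of disagreements is $\Theta(b)$ without a common coin and $\Theta(\sqrt b)$ with one. The lower bounds assume computationally unbounded faulty processes.

**Keywords:** Byzantine Agreement, Weighted Majority, Eventual Agreement, Resilience, Common Coin

## 1 Introduction

Replicated controllers and trading systems make many decisions, and they usually find out afterwards what they should have done. Garg, Bridgman and Balasubramanian [GBB11] modeled this situation as Accurate Byzantine Agreement (ABA). Their algorithm first agrees on the vector of proposals and then applies the weighted majority rule [LW94]. It makes at most $2(1+\epsilon)b+O(\log n/\epsilon)$ mistakes when some non-faulty process is wrong only $b$ times.

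The two halves of that algorithm need very different assumptions. Learning needs a single good process, whereas Byzantine Agreement (BA) needs $n\ge3f+1$ [PSL80]. Section 5 of [GBB11] allows more faults by assuming that the faulty processes start with less than a third of the weight. As the authors note, the guarantee of tracking the best process is then lost. Can feedback alone, with no prior trust, take agreement beyond one third?

A bound on mistakes does not answer this question. In a noisy environment even the best process is wrong in a constant fraction of the iterations, and the processes might disagree in all of those. A system can often absorb a wrong action taken jointly more easily than two conflicting actions. We therefore count disagreements separately from mistakes.

We show that for $f<2n/5$ the cost of exceeding one third is a single disagreement, however long the system runs. The sets of processes that might be non-faulty overlap so much that the executions a process cannot rule out are arranged along a line. Our algorithm uses this in two ways. First, a line carries few distinct proposers, so the processes can compute nearly equal weighted votes without agreeing on the proposals. Second, the boundary between deciding 0 and deciding 1 must fall somewhere on the line, but it can always be moved to a place where it has never fallen before. From $2n/5$ onwards the line can branch, and the faulty processes can simulate an expander.

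Several other ways around the one-third bound are known. Signatures remove it for broadcast [DS83]. Detectable agreement allows the processes to abort [FGH+02]. Lewis-Pye and Roughgarden [LR25] trade a bounded number of consistency violations for higher resilience, using signed proofs of guilt to remove faulty processes. Our model has no such proofs. Predictions of which processes are faulty can improve running time [BDEG25] and, when they are good enough, resilience [DMM+26]. Our feedback concerns only the correct value. Agreement among honest predictors is studied in [Aum76, Aar05, CGGR25, EGH+26], and our common-coin algorithm adapts a convexity argument from that literature. We know of no earlier accurate algorithm for our model with a bounded number of disagreements when $f\ge n/3$.

Our contributions are as follows.

- *The EABA Algorithm*: For $f<2n/5$, we give a deterministic algorithm, Eventual ABA (EABA), with at most one disagreement in any execution (Theorem 1). Its mistake bound is that of [GBB11], with $\log(nT)$ in place of $\log n$ (Theorem 2). It is a full-information algorithm and is not computationally efficient.
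- *Necessity of One Disagreement*: For $3\le n\le3f$, an algorithm that never disagrees can be held to the accuracy of random guessing (Theorem 3).
- *Two Fifths or More Faults*: For any $f$ and a known horizon, a common coin gives $O(\sqrt{bn\log n}+n\log n)$ expected disagreements (Theorem 4). For $n\ge5$ and $f\ge2n/5$, we prove the lower bounds in Table 1 (Theorems 5 and 6).

**Table 1:** Optimal expected disagreements among algorithms with at most $T/4$ expected mistakes. Here $n\ge5$ is fixed, $T$ is large, and $\log_2T\le b\le T/25$.

| Faults | Without a common coin | With a common coin |
|---|---|---|
| $f<n/3$ | 0 [GBB11] | 0 [GBB11] |
| $n/3\le f<2n/5$ | at most 1, and not 0 | at most 1, and not 0 |
| $f\ge2n/5$ | $\Theta(b)$ | $\Theta(\sqrt b)$ |

## 2 Model and Definitions

Processes $P_1,\dots,P_n$ communicate in synchronous rounds over a complete, reliable network. At most $f$ of them are faulty, where $1\le f<n$. Faulty processes may collude and have unlimited computing power. A receiver knows who sent each message, but there are no signatures.

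In iteration $t$, each non-faulty process obtains an arbitrary binary proposal. The processes communicate for a finite number of rounds that is fixed in advance, and each decides on a bit. All of them then learn the correct value $y_t$. Equivalently, each learns whether its own decision was correct.

**Definition 1** *(Mistakes and Disagreements) Among the first $T$ iterations:*

- *$b(T)$ is the least number of wrong proposals made by a non-faulty process;*
- *$M(T)$ counts the iterations in which some non-faulty process decides wrongly;*
- *$D(T)$ counts the iterations in which two non-faulty processes decide differently.*

For randomized algorithms, a *scenario* fixes the faulty set, the proposals, the correct values and a strategy for the faulty processes. Expectations are over the coins. A *common coin* is a random value that is revealed to all processes at once and is unknown until then.

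**Definition 2** *(Accuracy) An algorithm is $(b,T)$-accurate if $\mathbb E[M(T)]\le T/4$ in every scenario with $b(T)\le b$.*

This weak requirement is all that our lower bounds use. A *quorum* is a set of $n-f$ processes. Two quorums are *near* if they share more than $f$ processes, in which case their intersection meets every quorum.

## 3 The EABA Algorithm

Until Section 4.3 we assume $f<2n/5$. Any two quorums share at least $\sigma=n-2f$ processes, and the assumption says that

$$f<2\sigma\qquad\text{and}\qquad n-f<3\sigma. \tag{1}$$

### 3.1 Quorum Graphs

Take a finite tree whose nodes are labelled with quorums. We use the same letter for a node and its label. We write $\sim$ for adjacency and regard every node as adjacent to itself. The *closure* of the tree is obtained by applying the following rule for as long as possible:

> If $A\sim B\sim C$ and $A\cap B\cap C\ne\emptyset$, add the edge $A\sim C$.

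We call such a closure a *quorum graph*. Two nodes are *twins* if they have the same neighbors, and a *class* is a maximal set of twins. A *chain* is a walk of at least three nodes in which every three consecutive labels have empty intersection. The graph is *folded* if it has three pairwise adjacent nodes with empty intersection.

The next lemma is the source of the threshold. It resembles the classification of graphs without claws and bulls [GJM19], but we prove it directly.

**Lemma 1** *(Line Structure) Let $G$ be a quorum graph that is not complete.*

*(a) Adjacent nodes are twins if and only if they are near.*

*(b) The classes can be numbered by consecutive integers so that two nodes are adjacent exactly when their numbers differ by at most one.*

*(c) Along a chain, the numbers increase by one at every step or decrease by one at every step. In particular, $G$ is not folded.*

**Proof:** (a) If $A\sim B$ and $X$ is adjacent to exactly one of them, the closure rule gives $X\cap A\cap B=\emptyset$. So adjacent nodes that are not twins are not near.

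Now let $A,B$ be twins. If $A$ has a non-neighbor, choose $A\sim Y\sim X$ with $X\not\sim A$. Otherwise, choose any $X\not\sim Y$. In both cases $X\cap Y$ misses $A\cup B$. Hence $|A\cup B|\le n-\sigma=2f$, and $|A\cap B|\ge2\sigma>f$.

(b) Suppose that $A,B,C$ form a triangle with no two of them twins. Say that a node *singles out* a corner if its adjacency to that corner differs from its adjacency to the other two. Every pair of corners is distinguished by some node, so at least two corners are singled out. Say $X$ singles out $A$ and $X'$ singles out $B$. Then $X\cap A$ misses $B$ and $C$, and $X'\cap B$ misses $C$. These are two disjoint sets of size at least $\sigma$ outside $C$, contradicting (1).

If a node $A$ had three pairwise non-adjacent neighbors, their intersections with $A$ would be disjoint, again contradicting (1). The graph of classes therefore has no triangle and has maximum degree two. It is a path or a cycle of length at least four.

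Suppose it is a cycle. Give each directed edge of $G$ the value $1$, $0$ or $-1$ according to its movement around the cycle. Every triangle sums to zero. On the original tree, the values are the differences of a function on the nodes. Each added edge completes a triangle, so this remains true in $G$. Then every closed walk sums to zero, which is false for a walk around the cycle.

(c) No two of three consecutive nodes of a chain are near. By (a), they lie in three different classes, and (b) gives the claim. A fold would be a chain of three nodes with adjacent ends. ■

A *map* between quorum graphs preserves labels and adjacency. It is *faithful* if it also preserves non-adjacency. A function between trees that preserves labels and edges is a map between their closures. A map with a folded source has a folded target.

**Lemma 2** *(Rigidity) Every map into a quorum graph that is not folded is faithful. In a sequence of maps $G_1\to G_2\to\cdots$, at most one is not faithful.*

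**Proof:** A shortest path between non-adjacent nodes is a chain, and so is its image. A complete graph containing a chain is folded, so the target is not complete. By Lemma 1(c), the ends of the image are not adjacent.

Thus an unfaithful map has a folded target. Its source is not complete, and hence is not folded. This transition can occur only once in a sequence. ■

A *copy* of process $j$ is a pair $(A,j)$ with $j\in A$, where $(A,j)$ and $(B,j)$ are identified if $A\sim B$. The closure rule makes this an equivalence relation. Each class contains at most $n$ copies, and a faithful map is injective on copies.

### 3.2 Worlds

In every round, each process sends its entire view to all processes, including itself. Malformed messages are replaced by a default, so there are finitely many views at each round.

A *world at round $d$* consists of a quorum and the views of its members after round $d$, in some execution in which those members are non-faulty. A world can be restricted to any earlier round. The set of worlds does not depend on the decision rule, and every process can compute it.

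Two worlds *touch* at round $d$ if some common member has the same view in both at that round. They *match* at round $d$ if all common members do. Matching implies touching. Touching at round $d$ implies matching at round $d-1$, because the shared view contains the previous views of all members of both worlds.

**Lemma 3** *(Consistency) Consider a rooted tree of worlds of depth at most $r$, in which neighbors touch at round $d$. Worlds that are adjacent in its closure match at round $d-25(r+1)^2$.*

**Proof:** Suppose that $B$ matches $A$ and $C$ at some round and $A\cap B\cap C\ne\emptyset$. Then $A$ and $C$ touch at that round, so they match one round earlier. Each use of the closure rule thus costs at most one round. In a tree with $m$ nodes, all edges of the closure match at round $d-m^2$.

It suffices to show that each edge already appears in the closure of a union of at most five root paths. Suppose first that some three root paths have a folded closure. Add the root paths of the two endpoints. The resulting closure is folded, so it is complete by Lemma 1(c).

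Otherwise, write $A\sim'B$ if $A$ and $B$ are adjacent in the closure of their own two root paths. Let $A\sim'B\sim'C$ with $A\cap B\cap C\ne\emptyset$. Then $A\sim C$ in the closure of the three paths, and Lemma 2 gives $A\sim'C$. So $\sim'$ contains the tree edges and obeys the closure rule. It therefore contains every edge of the closure. ■

### 3.3 Steps of the Algorithm

Fix $0<\epsilon\le1/2$. The iterations are divided into epochs that end at $n,n^2,n^4,n^8,\dots$. For iteration $t$ in an epoch ending at $\bar t$, put

$$L=L_t=130nt^2,\qquad W=W_t=32t^2.$$

Let $R$ be the least integer with $R\ge7L_{\bar t}$ such that $N=n(2R+3)$ and $\delta=(3\ln N+\bar t)/R$ satisfy

$$2(3L_{\bar t}+1)\delta\le1/\bar t. \tag{2}$$

Both $R$ and $N$ are polynomial in $\bar t$. Put $K=25(R+2)^2+1$. For $0\le k\le3L$, *checkpoint $k$* is round $(k+1)K$ of the iteration. The iteration ends at checkpoint $3L$.

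A world is *split* in an iteration if its members decide differently in it. It is *protected* in all later iterations. Figure 1 gives the algorithm.

```
for iteration t := 1, 2, ... do
   // Step 1: Exchange views with all until checkpoint 3L

   // Step 2: Compute the smoothed weighted vote
   mark every world w at checkpoint 0 with Phi^1(w) >= Phi^0(w);

   // Step 3: Spread the marks
   for k := 1 to 3L do
      mark a world w at checkpoint k if it was marked at checkpoint k-1,
      or if it touches a marked world w' at checkpoint k-1 and
         Stage A (k <= L):       no further condition;
         Stage B (L < k <= 2L):  w, w' are near, or match at checkpoint k-1;
         Stage C (2L < k):       w is protected;

   // Step 4: Decide
   if my view belongs to a marked world at checkpoint 3L
      then decide 1 else decide 0;

   // Step 5: Receive the correct value and add it to my view
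endfor;
```
**Figure 1:** The EABA Algorithm at $P_i$

Steps 2 and 3 are local computations over all possible worlds. They are identical at all processes.

In Step 2, let $\omega$ be a world at checkpoint 0 and let $1\le r\le R+1$. Form the tree of all sequences of worlds $\omega=\omega_0,\dots,\omega_k$, with $k\le r$, in which consecutive worlds touch at checkpoint 0. Each sequence stands for its last world. Let $G_r(\omega)$ be the closure of this tree. It has at most $2r+1$ classes, and hence at most $N$ copies.

By Lemma 3, each copy has well-defined proposals up to iteration $t$. All worlds in the tree have seen the same feedback. Give a copy the weight $(1-\epsilon)^e$, where $e$ counts its wrong proposals in the earlier iterations of the current epoch. Let $Z_r(\omega)$ be the total weight. Let $Z_r^y(\omega)$ be the total after multiplying by $1-\epsilon$ the weights of the copies that now propose $1-y$. Define

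$$\Phi(\omega)=\frac1R\sum_{r=1}^R\ln Z_r(\omega),\qquad \Phi^y(\omega)=\frac1R\sum_{r=1}^R\ln Z_r^y(\omega).$$

In Step 3, Stage A ensures that a boundary between marked and unmarked worlds survives only on a line. Stage B makes such boundaries sparse. Stage C pushes them past the protected worlds.

## 4 Guarantees of the EABA Algorithm

### 4.1 Agreement

Fix an iteration. A *trail from $a$ to $e$* is a sequence of worlds $\omega_a,\dots,\omega_{e+1}$ such that, at each checkpoint $k$ with $a\le k\le e$:

- $\omega_k$ is marked and $\omega_{k+1}$ is not;
- the two touch, through a common member that we call $z_k$.

A *border* is a world that, at checkpoint $2L$, is unmarked and touches a marked world.

Every border ends a trail from $0$ to $2L$, which we build backwards. Suppose that $\omega_{k+1}$ is unmarked and touches a marked $\omega_k$ at checkpoint $k\ge1$. They match at checkpoint $k-1$. So $\omega_k$ was unmarked there, since otherwise $\omega_{k+1}$ would be marked at $k$. Let $\omega_{k-1}$ be the world through which $\omega_k$ was marked.

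Given a trail with $e-a\le2L$, let $\mathcal T$ be a tree of at most $4L$ worlds that contains $\omega_{e+1}$ and whose neighbors touch at checkpoint $e$. Let $H_k$ be the closure of $\mathcal T$ with the path $\omega_k,\dots,\omega_{e+1}$ attached. For $k<e$, Lemma 3 shows that adjacent nodes of $H_{k+1}$ match at checkpoint $k$. Consequently:

> $(*)$ If $l\ge k+2$, $z_k\in\omega_l$, and $\omega_l\sim\omega_{k+1}$ in $H_{k+1}$, then $\omega_l$ touches the marked world $\omega_k$ at checkpoint $k$ but is still unmarked at checkpoint $k+1$.

As in the argument of Dolev and Strong [DS83], a mark that arrives late must have passed through many different hands.

**Lemma 4** *(Long Trails) Suppose that $(a,e)=(0,2L)$, or that $(a,e)=(2L,3L)$ and $\omega_{a+1},\dots,\omega_{e+1}$ are protected. Then $H=H_{a+n+1}$ is not complete and has at least $L/n-1$ classes.*

**Proof:** For $a\le k<a+L$, the conclusion of $(*)$ contradicts the rule of Stage A or Stage C. So if $k<k'$ and $z_k=z_{k'}$, then $\omega_{k+1}\not\sim\omega_{k'+1}$ in $H_{k+1}$.

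Two of $z_a,\dots,z_{a+n}$ are equal. Hence some $H_{k+1}$ with $k<a+n$ is not complete, and so is not folded. Since $H$ maps into it, $H$ is not folded either.

By Lemma 2, the inclusions $H_{k+1}\to H$ are faithful for $k\ge a+n$. The $L-n$ copies $(\omega_{k+1},z_k)$ with $a+n\le k<a+L$ are therefore distinct in $H$. Each class contains at most $n$ of them. ■

**Lemma 5** *(Sparse Borders) Let $\mathcal T$ be a tree of at most $4L$ worlds that contains a border and whose neighbors touch at checkpoint $2L$. Its closure $G$ is not folded. If $G$ is not complete, at most four of any $W$ consecutive classes contain a border.*

**Proof:** Let $X\in\mathcal T$ be any border. Attach its trail and take $H$ from Lemma 4. Since $G$ maps into $H$, it is not folded. Suppose that $G$ is not complete. The map is faithful, and by Lemma 1(a) it identifies the classes of $G$ with consecutive classes of $H$. Number the classes so that $X$ is in class 0.

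Suppose that $L\le k$, $k+2\le l<2L$, $z_k=z_l$, and $\omega_k,\omega_l$ are twins. Then $\omega_l\sim\omega_{k+1}$ in $H$, and by faithfulness also in $H_{k+1}$. Twins are near, so $(*)$ contradicts the rule of Stage B. Each class thus contains at most $2n$ of $\omega_L,\dots,\omega_{2L-1}$.

It follows that the walk $\omega_L,\dots,\omega_{2L}$ visits an interval of at least $L/(2n)\ge2W+1$ classes. It ends in a class $c\in\{-1,0,1\}$.

Let $Y\in\mathcal T$ lie in a visited class other than $c$. Choose $L\le k<2L$ such that $\omega_k$ is in that class and $\omega_{k+1}$ is not. These two worlds are not near, so the rule of Stage B required them to match at checkpoint $k$. Also $Y\sim\omega_{k+1}$ in $H$, and hence in $H_{k+1}$, so $Y$ matches $\omega_{k+1}$ at checkpoint $k$. Since $Y$ is near $\omega_k$, the three worlds have a common member. Thus $Y$ touches $\omega_k$ at checkpoint $k$ and is marked at checkpoint $k+1\le2L$. It is not a border.

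So either the classes $2,\dots,W-1$ or the classes $-(W-1),\dots,-2$ contain no border of $\mathcal T$. If five of $W$ consecutive classes contained borders, choosing $X$ in the middle one would contradict this. ■

The next lemma shows that past disagreements never fill a long stretch of the line.

**Lemma 6** *(Short Protected Chains) Let $U_1,\dots,U_\Lambda$ be worlds that are protected in iteration $t$. Suppose that consecutive ones touch at the end of iteration $t-1$, and that every three consecutive quorums have empty intersection. Then $\Lambda<20t$.*

**Proof:** Assume $\Lambda\ge3$. For $\tau<t$, let $S_\tau$ be the set of positions $a$ with the following property: for some $\tau'\le\tau$, a world that is split in iteration $\tau'$ is near $U_a$ and touches it at the end of that iteration. Then $S_0=\emptyset$ and $S_{t-1}=\{1,\dots,\Lambda\}$. We bound the growth in iteration $\tau$, using the parameters and checkpoints of that iteration.

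Call $a$ a *border position* if $U_a$ is near a border and touches it at checkpoint $2L$. At most four of any $W$ consecutive positions are border positions. Otherwise, attach five such borders to that part of the chain. By Lemma 5 the closure is not folded, so, as it contains a chain, it is not complete. By Lemma 1, the positions are consecutive classes and each border is a twin of its $U_a$. This contradicts Lemma 5.

Now let $a\in S_\tau\setminus S_{\tau-1}$, with witness $V_0$. Being split, $V_0$ is unmarked at checkpoint $3L$ and touches a marked world there.

We trace this mark backwards. Suppose that $V_i$ is unmarked at checkpoint $2L$ and touches a marked world $V'$ at a checkpoint $k_i\ge2L$. If $V'$ was marked at $2L$, then $V_i$ is a border and we stop. Otherwise $V'$ was first marked at some $k$ with $2L<k\le k_i$. It is then protected and touches a marked world at $k-1$, and we continue with $V_{i+1}=V'$ and $k_{i+1}=k-1$.

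This yields $V_0,\dots,V_m$ with $m\le L$. The worlds $V_1,\dots,V_m$ are protected in iteration $\tau$, and $V_m$ is a border. Consecutive worlds touch at checkpoint $2L+1$.

Attach this path at $U_a$ to the part of the chain within distance $L$ of $a$. The tree has at most $3L+2$ nodes. As before, its closure is not complete. Number the classes by chain position, and let $a_i$ be the class of $V_i$. Then $a_0=a$ and $|a_{i+1}-a_i|\le1$.

Whenever $1\le a_i\le\Lambda$, the world $V_i$ is a twin of $U_{a_i}$. It is therefore near $U_{a_i}$, and by Lemma 3 it matches $U_{a_i}$ at checkpoint $2L$. Hence $a_i\in S_{\tau-1}$ if $i\ge1$, and $a_i$ is a border position if $i=m$.

So either $a$ is a border position, or $a$ lies next to a maximal interval of $S_{\tau-1}\cup(\mathbb Z\setminus[1,\Lambda])$ that is infinite or contains a border position. Each border position accounts for at most two such $a$. The infinite intervals account for at most two more. Thus

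$$|S_\tau\setminus S_{\tau-1}|\le8\lceil\Lambda/W_\tau\rceil+2\le\frac{\Lambda}{4\tau^2}+10.$$

Summing over $\tau<t$ gives $\Lambda<\Lambda/2+10t$. ■

**Theorem 1** *(Agreement & Termination) If $f<2n/5$, the non-faulty processes running EABA disagree in at most one iteration of any execution. Iteration $t$ takes a number of rounds polynomial in $n$ and $t$.*

**Proof:** The round bound follows from $\bar t\le\max(n,t^2)$.

We claim that a protected world is never split. Suppose that a protected world $X$ is split in iteration $t$. At checkpoint $3L$, the world $\omega_{3L+1}=X$ is unmarked and touches a marked world $\omega_{3L}$.

Whenever a protected, unmarked $\omega_{k+1}$ touches a marked $\omega_k$ at a checkpoint $k>2L$, the world $\omega_k$ was unmarked at $k-1$. Otherwise Stage C would have marked $\omega_{k+1}$. So $\omega_k$ is itself protected and touches a marked $\omega_{k-1}$ at checkpoint $k-1$.

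We obtain a trail to which Lemma 4 applies, with $\mathcal T=\{X\}$. Take one node from each class of $H$. This gives a chain of at least $L/n-1>20t$ protected worlds, and consecutive ones match at checkpoint $2L$. This contradicts Lemma 6 and proves the claim.

Consider the first iteration with a disagreement. Any two non-faulty processes that decide differently in it belong to a quorum of non-faulty processes. The actual world of that quorum is protected from then on, so the two never differ again. Two processes that decided alike in that iteration will both agree with a third that decided otherwise. ■

### 4.2 Accuracy

Averaging over the radius $r$ makes the vote change slowly from one world to the next.

**Lemma 7** *(Smooth Votes) If $\omega$ and $\omega'$ touch at checkpoint 0, then $|\Phi^y(\omega)-\Phi^y(\omega')|\le\delta$ for $y\in\{0,1\}$.*

**Proof:** Prefixing $\omega'$ to each sequence gives a weight-preserving map $G_r(\omega)\to G_{r+1}(\omega')$. There are similar maps with the two worlds exchanged. Together they form two sequences of maps, so by Lemma 2 at most two are unfaithful.

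For a faithful map, $Z_r^y(\omega)\le Z_{r+1}^y(\omega')$. For any map, this holds with an extra factor $N$. Also $e^{-\bar t}\le Z_r^y\le N$. Summing logarithms gives

$$R\Phi^y(\omega)\le\sum_{r=2}^{R+1}\ln Z_r^y(\omega')+2\ln N\le R\Phi^y(\omega')+3\ln N+\bar t.$$

The other direction is symmetric. ■

**Theorem 2** *(At-Least-One Accuracy) If $f<2n/5$ and $0<\epsilon\le1/2$, then in every execution of EABA and for every $T$,*

$$M(T)\le2(1+\epsilon)\,b(T)+O(\log(nT)/\epsilon).$$

**Proof:** Let $P_i$ attain $b(T)$. Fix a quorum of non-faulty processes containing $P_i$, and evaluate all potentials at its actual world.

If $P_i$ decides 0, this world is unmarked, so $\Phi^1<\Phi^0$. If $P_i$ decides 1, at most $3L+1$ touches join this world to one marked at checkpoint 0. Lemma 7 and (2) then give $\Phi^0\le\Phi^1+1/\bar t$. So whenever $P_i$ is wrong and $y$ is correct, $\Phi^y\le\Phi^{1-y}+1/\bar t$.

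For every $r$ we have $Z_r^0+Z_r^1=(2-\epsilon)Z_r$. Hölder's inequality gives $e^{\Phi^0}+e^{\Phi^1}\le(2-\epsilon)e^{\Phi}$. Using $1+e^{-x}\ge2e^{-x/2}$, a wrong decision implies

$$\Phi^y\le\Phi+\ln(1-\epsilon/2)+\frac1{2\bar t}\le\Phi-\frac\epsilon2+\frac1{2\bar t}.$$

In every other iteration, $\Phi^y\le\Phi$.

Within an epoch, restricting worlds maps the graph $G_r$ of iteration $t+1$ into that of iteration $t$. The weight of a copy equals the updated weight of its image. Hence $Z_r$ in iteration $t+1$ is at most $Z_r^{y_t}$ in iteration $t$, with an extra factor $N$ if the map is unfaithful. By Lemma 2, this factor occurs at most once per epoch for each $r$. The total increase of the potential between iterations of an epoch is therefore at most $\ln N$.

Suppose that, up to iteration $T$, process $P_i$ makes $m'$ wrong decisions and $b'$ wrong proposals in an epoch. The potential starts at no more than $\ln N$. It ends at no less than $b'\ln(1-\epsilon)\ge-b'(\epsilon+\epsilon^2)$, because every $G_r$ contains the true copy of $P_i$. Thus

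$$m'\le2(1+\epsilon)b'+(4\ln N+1)/\epsilon.$$

Now $\ln N=O(\log\bar t)$, and $\log\bar t$ doubles from one epoch to the next. The additive terms sum to $O(\log(nT)/\epsilon)$. By Theorem 1, $M(T)$ exceeds the number of wrong decisions of $P_i$ by at most one. ■

### 4.3 Necessity of One Disagreement

The following argument uses the covering technique of Fischer, Lynch and Merritt [FLM86].

**Theorem 3** *(No Perfect Agreement) Let $3\le n\le3f$. Suppose that an algorithm, possibly with a common coin, has $D(T)=0$ with probability one in every scenario. Then some scenario has $b(T)=0$ and $\mathbb E[M(T)]\ge T/2$.*

**Proof:** Divide the processes into three nonempty groups of size at most $f$. Arrange copies of the groups periodically around a ring whose diameter exceeds the total number of rounds. Any two adjacent groups are the non-faulty processes of a scenario in which the third group simulates the rest of the ring. So all copies decide alike.

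Choose the correct values uniformly at random. Let one group on the ring always propose the correct value, and let all the others propose 0. The farthest group receives no information from it, so its decision in iteration $t$ is independent of $y_t$. The common decision is therefore wrong with probability $1/2$. Averaging gives the required scenario. ■

## 5 ABA with Two Fifths or More Faults

### 5.1 An Algorithm with a Common Coin

This algorithm knows $T$ and tolerates any $f<n$. If two forecasts differ, their midpoint has less loss than their average loss. The loss cannot keep falling, so the forecasts must be close. This is the midpoint argument of [EGH+26], applied over successive rounds in the spirit of [Aar05, CGGR25].

Fix $0<\epsilon\le1/4$. A forecast $p\in[0,1]$ has loss $(1-\epsilon)|p-y|+\epsilon(p-y)^2$. This loss is $\epsilon$-exp-concave. By [CL06, Section 3.3], the exponentially weighted average of $k$ arbitrary experts, with learning rate $\epsilon$, has total loss at most that of the best expert plus $(\ln k)/\epsilon$.

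In each iteration, let $p_i^0$ be the proposal of $P_i$. For $r=1,\dots,T+1$, every process $P_i$ does the following:

1. It sends $p_i^{r-1}$ to all processes. It replaces any invalid value that it receives by 0.
2. It computes $p_i^r$ as the exponentially weighted average of $n^2+n$ experts, keeping separate weights for each $r$. The experts are the midpoints of all pairs of values just received, and the $n$ proposals received in the first round.

After the last round, a common coin gives $\theta$ uniform on $[\epsilon,1-\epsilon]$. Process $P_i$ decides 1 exactly when $\bar p_i=\frac1T\sum_{r=1}^Tp_i^r$ is at least $\theta$.

**Theorem 4** *(Any Number of Faults) For fixed $\epsilon$ and any $f<n$, in every scenario with $b(T)\le b$,*

$$\mathbb E[D(T)]=O\big(\sqrt{bn\log n}+n\log n\big),$$
$$\mathbb E[M(T)]\le(1+7\epsilon)b+O\big(\sqrt{bn\log n}+n\log n\big).$$

*With $\epsilon=1/4$ and the constant $\theta=1/2$ in place of the coin, $D(T)\le M(T)\le16b/3+O(n\log n)$.*

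**Proof:** Put $\rho=\ln(n^2+n)/\epsilon$. Let $\ell_r$ be the largest total loss of $p_i^r$ over non-faulty $P_i$. The proposals are among the experts, so $0\le\ell_r\le b+\rho$ for $r\ge1$. Let $\|\cdot\|$ be the Euclidean norm over the $T$ iterations.

For non-faulty $P_j$ and $P_k$, the midpoint of $p_j^r$ and $p_k^r$ has total loss at most $\ell_r-\frac\epsilon4\|p_j^r-p_k^r\|^2$. Every non-faulty process has this midpoint as an expert at level $r+1$. Hence

$$\|p_j^r-p_k^r\|^2\le\frac4\epsilon(\ell_r-\ell_{r+1}+\rho).$$

Averaging over $r$ and using $\ell_1\le T$ gives $\|\bar p_j-\bar p_k\|^2\le8\rho/\epsilon$.

Fix a non-faulty $P_i$. In iteration $t$, let $u_t=|\bar p_i-y_t|$, and let $\Delta_t$ be the largest $|\bar p_j-\bar p_i|$ over non-faulty $P_j$. In every execution,

$$\sum_tu_t\le\frac{b+\rho}{1-\epsilon},\qquad\sum_t\Delta_t^2\le\frac{8n\rho}\epsilon.$$

If $u_t$ and $\Delta_t$ are both below $\epsilon/2$, all non-faulty processes decide correctly. There are $O(b+n\log n)$ other iterations. In each of them, the conditional probability of a disagreement is at most $4\Delta_t$. The Cauchy–Schwarz inequality gives the bound on $D(T)$.

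Process $P_i$ is wrong with conditional probability at most $u_t/(1-2\epsilon)$. Adding the disagreements gives the bound on $M(T)$. Finally, with $\theta=1/2$, a mistake requires $u_t\ge1/4$ or $\Delta_t\ge1/4$, which gives the last claim. ■

### 5.2 Simulating a Graph

From now on, $n\ge5$ and $f\ge2n/5$. Let $\Omega$ be a finite set of *points* with five permutations $\pi_1,\dots,\pi_5$. The *neighbors* of a point $u$ are the points $\pi_j^{\pm1}(u)$. Give each point a sequence of proposals. We build a system of process copies that plays the role of the ring in Theorem 3.

If $n>2f$, put $h=n-f$ and $\sigma=n-2f$. Otherwise put $h=\max(3,n-f)$ and $\sigma=1$. In both cases $3\sigma\le h$ and $2h-\sigma\le n$. We can therefore choose five *groups* of $\sigma$ processes and two *pads* of $h-3\sigma$ processes, all disjoint.

A *type* is a choice of three groups and one pad. Join two types if they use different pads and share exactly one group. Each type has one neighbor through each of its groups. This graph is the bipartite double of the Petersen graph, so it is connected, with 20 nodes and 30 edges. Fix a spanning tree, and orient five of the eleven remaining edges.

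A *cell* is a pair $(u,A)$ of a point and a type. For the $j$th oriented edge $AB$, join $(u,A)$ to $(\pi_j(u),B)$. For every other edge $AB$, join $(u,A)$ to $(u,B)$.

Each cell has its own copies of the processes in its pad. Two joined cells share one set of copies of their common group. A copy runs the algorithm with the copies in its own cells and hears nothing from any other name. It has at most one partner of each name, because joined cells overlap only in the shared group. It uses the proposals of the point of one of its cells. All copies see the same feedback and common coins.

Every cell defines a scenario. Its $h$ processes are non-faulty, and the other $n-h\le f$ processes simulate the rest of the system.

For each point $u$, fix a *reporter*: a copy shared along an edge of the spanning tree over $u$. Let $d_t(u)$ be its decision in iteration $t$. Call $u$ *bad* in that iteration if $d_t(u)\ne d_t(v)$ for some neighbor $v$. The cells over $u$ and $v$ form a connected set, so:

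> $(**)$ If $u$ is bad, one of the at most 220 cells over $u$ and its neighbors has a disagreement.

We use the expanders of Gabber and Galil [GG81] in the following form. There is a constant $c_0>0$ such that every set of square cardinality has four permutations with this property: for every binary function with mean $q$, at least a $c_0q(1-q)$ fraction of the points have a neighbor with a different value.

### 5.3 Lower Bounds

**Theorem 5** *(Without a Common Coin) Let $n\ge5$, $f\ge2n/5$ and $1\le b<T/4$. Every $(b,T)$-accurate algorithm with only private coins has a scenario with $b(T)\le b$ and $\mathbb E[D(T)]=\Omega(b)$.*

**Proof:** Let $\pi_1,\dots,\pi_4$ define an expander on a large set $\Omega$, and let $\pi_5$ be the identity. A decision depends only on the proposals and coins within a distance that is independent of $|\Omega|$. So, as $|\Omega|$ grows, the fraction of reporters that decide 1 has variance $o(1)$. Changing one point's proposal changes the expectation $q$ of this fraction by $o(1)$.

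We fix the proposals and correct values one iteration at a time.

1. If unanimous proposals 0 give $q\ge1/3$, use them and set $y_t=0$.
2. Otherwise, if unanimous proposals 1 give $q\le2/3$, use them and set $y_t=1$.
3. Otherwise, change the proposals from 0 to 1 one point at a time until $1/3\le q\le2/3$, and set $y_t=0$.

After $b$ iterations of the third kind, use only proposals 0 and $y_t=0$. Every copy then makes at most $b$ wrong proposals.

If the third kind occurs fewer than $b$ times, the average reporter makes at least $(T-b)/3>T/4$ expected mistakes. This contradicts accuracy, so it occurs $b$ times. Each time, the expected fraction of bad points is at least $c_0(2/9-o(1))\ge c_0/5$. Some point is therefore bad at least $c_0b/5$ times in expectation, and $(**)$ completes the proof. ■

A common coin defeats this argument, since all copies can follow the coin together. We instead hide a point that predicts the correct values, and blur it enough that its neighbors predict them almost as well.

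**Theorem 6** *(With a Common Coin) Let $n\ge5$ and $f\ge2n/5$. Let $T$ exceed a sufficiently large absolute constant, and let $\log_2T\le b\le T$. Every $(b,T)$-accurate algorithm, even with a common coin in every round, has a scenario with $b(T)\le b$ and $\mathbb E[D(T)]=\Omega(\sqrt b)$.*

**Proof:** *The system.* Put $\kappa=\lceil\sqrt b\rceil$ and $m=2\lceil320T/\sqrt b\rceil$, so that $\kappa m\ge640T$. Define $\psi$ on $\mathbb Z_m$ as follows. It rises linearly from $0$ to $\pi/2$ on $[0,\kappa]$, stays at $\pi/2$ until $m/2$, and satisfies $\psi(a+m/2)=\pi/2-\psi(a)$. Let $p(a)=\sin^2\psi(a)$. Then $p$ has mean $1/2$, and it equals 0 or 1 outside two *ramps* of $\kappa$ steps each.

Let $\Omega=\mathbb Z_m^T\times\{\pm1\}^{2T}$. The permutations $\pi_1,\dots,\pi_4$ form an expander on the second factor, as in the degree reduction of [PY91]. Put $\pi_5(g,\xi)=(g+\xi,-\xi)$, where the sum uses the first $T$ signs. The point $(g,\xi)$ proposes 1 in iteration $t$ exactly when $p(g_t)\ge1/2$.

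Draw a hidden point $u=(g,\xi)$ uniformly. Then draw the values $y_t$ independently, with $\Pr[y_t=1]=p(g_t)$.

*One iteration.* Condition on all coins of the algorithm and on $y_1,\dots,y_{t-1}$. Then $d_t$ is a fixed function on $\Omega$. Relative to the uniform distribution, $u$ has density

$$\mu(g)=\prod_{\tau<t}\phi_\tau(g_\tau),$$

where $\phi_\tau$ is $2p$ if $y_\tau=1$ and $2(1-p)$ otherwise. Let $\lambda_t$ be the conditional probability that $u$ is bad. Write $\langle\cdot\rangle$ for uniform averages, and put $w(g,\xi)=\min\{\mu(g),\mu(g+\xi)\}$. The function $w$ is invariant under $\pi_5$ and does not depend on $g_t$ or $\xi_t$.

For each $\tau$,

$$\Big\langle\big(\sqrt{\phi_\tau(a)}-\sqrt{\phi_\tau(a+1)}\big)^2\Big\rangle\le\frac{2\kappa}m\cdot2\Big(\frac\pi{2\kappa}\Big)^2=\frac{\pi^2}{\kappa m}.$$

The densities $\mu(g)$ and $\mu(g+\xi)$ therefore have Hellinger affinity $\alpha\ge1-\pi^2T/(2\kappa m)$. Their total variation distance is at most $\sqrt{1-\alpha^2}\le\pi/\sqrt{640}<1/8$. Hence $\langle w\rangle\ge7/8$.

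Let $q(g)$ be the mean of $d_t(g,\cdot)$. For fixed $g$, the mean of $|d_t-q|$ is $2q(1-q)$. By expansion, this is at most $2/c_0$ times the fraction of bad points over $g$. Now compare in turn the four numbers $q(g)$, $d_t(u)$, $d_t(\pi_5u)$ and $q(g+\xi)$. Since $w\le\mu$ and $w$ is invariant under $\pi_5$,

$$\big\langle w\,|q(g)-q(g+\xi)|\big\rangle\le C\lambda_t,\qquad C=1+4/c_0.$$

Let $F(a)=\langle w\,q(g)\mid g_t=a\rangle$. This is unchanged by also conditioning on $\xi_t$. Applying $\pi_5$ shows that

$$F(a+1)=\langle w\,q(g+\xi)\mid g_t=a,\ \xi_t=1\rangle.$$

So $\sum_a|F(a+1)-F(a)|\le2mC\lambda_t$. The conditional probability that the reporter of $u$ is wrong is at least

$$\big\langle w\,[\,q(g)(1-p(g_t))+(1-q(g))p(g_t)\,]\big\rangle=\frac{\langle w\rangle}2+\big\langle F(a)(1-2p(a))\big\rangle\ge\frac7{16}-2mC\lambda_t. \tag{3}$$

The last step uses $\langle1-2p\rangle=0$ and $|1-2p|\le1$.

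*All iterations.* Call $u$ *typical* if at most $b$ of its coordinates $g_t$ lie within distance two of a ramp. In that case, every copy in a cell over $u$ or its neighbors makes at most $b$ wrong proposals. The number of such coordinates is binomial, with mean at most $2(\kappa+5)T/m\le14b/640$. So $u$ is atypical with probability at most $(14e/640)^b\le16^{-b}\le T^{-4}$.

By accuracy, the reporter of $u$ makes at most $T/4+T^{-3}$ expected mistakes. Summing (3) over $t$, the expected number of iterations in which $u$ is bad is at least

$$\frac{3T/16-T^{-3}}{2mC}=\Omega(\sqrt b).$$

Atypical points contribute at most $T^{-3}$ to this expectation. The bound therefore holds for some typical $u$ and some sequence of correct values that can occur with it. Now apply $(**)$. ■

For fixed $n$, large $T$ and $b\le T/25$, EABA and both versions of the algorithm in Theorem 4 are $(b,T)$-accurate. Together with [GBB11], Theorems 1–6 give Table 1.

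## 6 Conclusion and Future Work

Feedback lets deterministic processes without signatures tolerate fewer than $2n/5$ faults, at the cost of one disagreement in the whole execution. They still track the most accurate non-faulty process. From $2n/5$ onwards, in the range of Table 1, the number of disagreements grows linearly with the errors of that process. A common coin reduces this growth to a square root, and no further.

Three questions remain. EABA sends full views and enumerates all worlds, and we do not know whether polynomial communication and computation suffice. Its additive term is $O(\log(nT))$ for fixed $\epsilon$, and the dependence on $T$ may be removable. Finally, our bounds from two fifths onwards are tight in $b$ for fixed $n$, but we have not determined their dependence on $n$.
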